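\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,braket}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\BB}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\Rw}{R_{\mathrm w}}
\newcommand{\asafe}{a_{\mathrm{safe}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Safe Quantum Linear Bandits with Measured Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
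\maketitle

\begin{abstract}
Zhang, Wu and Lin introduced a linear bandit model in which actions are queried in superposition and a ``bomb'' ends the game when it detects an unsafe action. Their algorithm explores safely by erasing the rewards generated during its safety tests. We ask what remains possible when every reward is measured. The answer is governed by the smoothness of the reward noise. In fixed dimension, with horizon $T$, explosion probability $\eps$ and noise of smoothness $s$, the minimax regret is $\Theta(\min\{T,\sqrt T+\eps^{-1-1/(2s)}\})$, with no logarithmic factors. The algorithm protects a bomb test by a quantum error-correcting code and does not know the noise law. For Bernoulli rewards the second term improves to $1/\eps$, which is also optimal. Noiseless rewards force linear regret, and so do classical actions. Finally, for arbitrary known reward laws, we determine up to universal constants the least explosion probability at which one action can be tested. It is the reciprocal of the number of plays of that action that can be hidden statistically among plays of safe actions.
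\end{abstract}

\section{Introduction}

Suppose that the only evidence about the boundary of a safe region is the damage done by crossing it. A classical learner must then risk an action in order to learn whether it is safe. A quantum learner can do better: the Elitzur--Vaidman bomb test \cite{EV93}, in the form given by Kwiat et al.\ \cite{KWH95}, answers the question with an arbitrarily small probability of harm. Zhang, Wu and Lin \cite{ZWL26} recently brought this effect to stochastic linear bandits.

In their setting, the actions form a known compact convex subset $\cA$ of the unit ball of $\RR^d$. Action $a$ yields a random reward in $[0,1]$ with mean $\mu(a)=\ip{\theta^\star}{a}$, and it is safe if it belongs to $\cS=\{a\in\cA:\Phi^\star a\le\alpha\}$. Neither $\theta^\star$ nor $\Phi^\star$ is known, but the learner is given a ball $\BB(\asafe,r)\subseteq\cS$. The gap of $a$ is $\Delta(a)=\max_{\cS}\mu-\mu(a)$. In the bomb model, query $t$ is a superposition of actions with some marginal distribution $\pi_t$. The environment measures whether the action lies outside $\cS$, and if it does, the game ends in an explosion. The learner must keep the total explosion probability below $\eps$ while minimizing the \emph{query-weighted regret}
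\begin{equation}\label{eq:regret}
 \Rw(T)=\sum_{t=1}^T\Bigl(\int_{\cS}\Delta\,d\pi_t+\pi_t(\cA\setminus\cS)\Bigr).
\end{equation}

Three models are considered in \cite{ZWL26}: classical actions with classical feedback, classical actions with coherent feedback, and the bomb model with coherent feedback. The fourth combination, a bomb with classical feedback, is absent, and their algorithm shows the difficulty. Each query in its bomb tests is followed by an inverse query that erases the reward. Otherwise the reward would carry information about the action and would destroy the interference on which the test relies.

A reward that has been erased, however, has not been received. In an ordinary bandit problem every round pays, and the payment cannot be undone. Existing results leave little room for a quantum advantage in that situation. Measured feedback forces $\sqrt T$ regret for classical actions \cite{ZWL26}, and superposed arms do not accelerate best-arm identification when the reward randomness is inaccessible \cite{BKS25}. This leads to our question:
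\begin{center}
\emph{Can a quantum learner explore safely while collecting all of its rewards, and at what price?}
\end{center}

\subsection{Main results}

We show that it can, and we determine the price up to constant factors in every fixed dimension.

\paragraph{The model.}
We combine the forward bomb oracle of \cite{ZWL26} with the measurement from their classical-feedback model. Let $\omega\in\Omega$ denote the entire content of the feedback register, including the reward. Let $p_a$ be its density under action $a$, and let $\chi_a=\sqrt{p_a}\in L^2(\Omega)$ be the corresponding quantum sample.

\begin{definition}[Bomb model with measured rewards]\label{def:model}
A query first measures whether the action register lies outside $\cS$, and ends the game if it does. Otherwise it applies $\ket a\mapsto\ket a\ket{\chi_a}$ and measures the new register in the standard basis. The learner receives the outcome $\omega$ and the action register. There are no inverse queries.
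\end{definition}

\begin{definition}[Smooth rewards]\label{def:smooth}
Let $s>0$ and $L\ge1$. The rewards are \emph{$(s,L)$-smooth} if on every segment $I\subseteq\cA$ there is a polynomial $P$ of degree at most $\lfloor s\rfloor$, with coefficients in $L^2(\Omega)$, such that $\|\chi_a-P(a)\|\le L|I|^s$ for all $a\in I$. Here $|I|$ is the length of $I$.
\end{definition}

For example, let the outcome be $\mu(a)+\xi$, where $\xi$ has the symmetric Beta density
\begin{equation}\label{eq:beta}
 f_{s,\sigma}(z)\propto(1-z^2/\sigma^2)^{2s-1},\qquad |z|<\sigma .
\end{equation}
These rewards are $(s,O_s(\sigma^{-s}))$-smooth (Lemma~\ref{lem:beta}). Uniform noise is the case $s=1/2$.

\paragraph{Minimax regret.}
The \emph{minimax regret} of a class of instances is the infimum of all $B$ for which some policy has, on every instance of the class, explosion probability at most $\eps$ and $\Pr[\Rw(T)\le B]\ge3/4$.

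\begin{theorem}[Smooth rewards; from Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:sqrt}]\label{thm:intro1}
Fix $d\ge2$, $0<r\le1/8$ and $s>0$. For all $L\ge L_0(s)$, $0<\eps\le\eps_0(s)$ and $T\ge1$, the minimax regret for $(s,L)$-smooth rewards is
\[
 \Theta\Bigl(\min\bigl\{T,\ \sqrt T+L^{1/s}\,\eps^{-1-1/(2s)}\bigr\}\Bigr).
\]
The constant in the upper bound is polynomial in $d$ and $\log(1/r)$, and does not depend on the number of constraints.
\end{theorem}

The algorithm knows $s$ and $L$ and nothing else about the noise. The lower bound on the $\eps$ term holds even for one constraint, a known $\theta^\star$, and the known noise \eqref{eq:beta}. For that noise the term is $\sigma^{-1}\eps^{-1-1/(2s)}$, so halving the noise doubles the cost of safety. For fixed $L$, sublinear regret is possible exactly when $\eps\gg T^{-2s/(2s+1)}$.

\begin{theorem}[The extreme cases; from the same results]\label{thm:intro2}
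Fix $d\ge2$ and $0<r\le1/8$, and let $0<\eps\le2^{-11}$. For Bernoulli rewards with means in $[1/16,15/16]$, the minimax regret is $\Theta(\min\{T,\sqrt T+1/\eps\})$. For noiseless rewards it is $\Theta(T)$. For policies that query only classical actions it is $\Theta(T)$, both for Bernoulli rewards and for the classes of Theorem~\ref{thm:intro1}.
\end{theorem}

Thus superposition reduces the regret from order $T$ to order $\sqrt T$ although all feedback is classical.

\paragraph{Testing a single action.}
Our last result assumes neither smoothness nor convexity. Suppose that some actions are known to be safe, that one action $x$ is in doubt, and that all outcome laws are known. Let $w_n$ be the largest frequency at which $x$ can be mixed into safe play while $n$ outcomes remain hard to distinguish from those of purely safe play; see \eqref{eq:wn}. This is a purely classical quantity.

\begin{theorem}[Informal version of Theorem~\ref{thm:single} and Corollary~\ref{cor:tri}]\label{thm:intro3}
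The least explosion probability of an $n$-query bounded-error test of $x$ is $\Theta(1/(nw_n))$, with universal constants. For finite $\Omega$, it is of order
\begin{enumerate}[label=(\roman*),nosep]
\item $1/n$ if $p_x$ is a linear combination of the laws of safe actions;
\item $1$ if $x$ has an outcome that no safe action can produce;
\item $1/\sqrt n$ in all other cases.
\end{enumerate}
\end{theorem}

\section{Related work}

\paragraph{Quantum bandits.}
Wan et al.\ \cite{WZL23} obtained polylogarithmic regret from coherent reward oracles, and Liu, Li and Lui \cite{LLL26a,LLL26b} proved logarithmic lower bounds for that model. The closest work is \cite{ZWL26}, from which we take the bomb oracle, the regret \eqref{eq:regret}, and the idea of using bomb tests as a membership oracle for convex optimization. Their algorithm has regret $\widetilde O(d^2\log^{3/2}T+d^4\log^2T/\eps)$, and it needs inverse queries. Buchholz, K\"ubler and Sch\"olkopf \cite{BKS25} study superposed arms under a different irreversible oracle, without safety constraints. We know of no earlier bounds for Definition~\ref{def:model}. Table~\ref{tab} compares the rates.

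\begin{table}[t]
\centering
\caption{Regret in the presence of a bomb, for fixed $d$, $r$, $L$ and confidence and for small $\eps$. All rates are capped at $T$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Actions & Rewards & Regret & Reference\\
\midrule
superposed & coherent, with inverse & $O(\operatorname{polylog}(T)/\eps)$ & \cite{ZWL26}\\
superposed & measured, Bernoulli & $\Theta(\sqrt T+\eps^{-1})$ & Theorem~\ref{thm:intro2}\\
superposed & measured, $s$-smooth & $\Theta(\sqrt T+\eps^{-1-1/(2s)})$ & Theorem~\ref{thm:intro1}\\
superposed & measured, noiseless & $\Theta(T)$ & Theorem~\ref{thm:intro2}\\
classical & measured & $\Theta(T)$ & Theorem~\ref{thm:intro2}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Interaction-free measurement.}
The test of \cite{KWH95} explodes with probability $O(1/n)$ in $n$ passes, and Lin and Lin \cite{LL16} built a query model on it. Mitchison and Massar \cite{MM01} showed that a semitransparent object can be distinguished from empty space with vanishing absorption, but not from another semitransparent object. Hasen\"ohrl and Wolf \cite{HW20} proved a dichotomy for finite-dimensional channels that map a vacuum state to a pure state: the interaction probability can either be made $O(1/n)$ or is bounded below. Wildfeuer \cite{Wil26} quantifies the limits imposed by loss. In our model the safe actions themselves produce random outcomes, and rates strictly between these two extremes occur. Lemma~\ref{lem:zeno} adapts the known analysis of semitransparent objects, and Lemma~\ref{lem:exposure} is an overlap argument of the kind used in \cite{MM01,LL16}.

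\paragraph{Error correction and covertness.}
The code in Lemma~\ref{lem:binomial} is the binomial code of Michael et al.\ \cite{MSB16}, placed on a line of actions instead of on photon numbers. The outcome-dependent recovery in Lemma~\ref{lem:feedback} follows the idea of Gregoratti and Werner \cite{GW03}. Error correction also restores quantum advantages in metrology, under a linear-span condition \cite{ZZPJ18}. The three growth rates of $nw_n$ are familiar from covert communication and its square-root law \cite{BGT13,WWZ16}. What Theorem~\ref{thm:intro3} adds is that this quantity determines the optimal bomb test.

\section{Preliminaries}

\paragraph{Notation.}
We write $\BB(v,\varrho)$ for a closed Euclidean ball, $\|\cdot\|$ for Hilbert space norms, and $a^\star$ for a best safe action. The letters $c,C$ denote positive constants that depend at most on $s$ and may change between occurrences. The \emph{triangular discrimination} of two densities is $\mathsf D(q_0,q_1)=\int(q_0-q_1)^2/(q_0+q_1)$. It satisfies
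\begin{equation}\label{eq:D}
 \|\sqrt{q_0}-\sqrt{q_1}\|^2\le\mathsf D(q_0,q_1),\qquad
 \tfrac12\|q_0-q_1\|_1^2\le\mathsf D(q_0,q_1)\le\|q_0-q_1\|_1 .
\end{equation}
For Bernoulli laws $p,\hat p$ with means $\mu\in[1/16,15/16]$ and $\hat\mu\in[0,1]$,
\begin{equation}\label{eq:bern}
 \|\sqrt p-\sqrt{\hat p}\|^2\le\frac{(\mu-\hat\mu)^2}{\mu(1-\mu)}\le32(\mu-\hat\mu)^2 .
\end{equation}

\paragraph{Optimization from membership.}
Let $K$ be a convex body with $\BB(v,\varrho)\subseteq K\subseteq\BB(0,1)$, where $v$ and $\varrho$ are known. Given a unit vector $z$ and $0<\tau<\varrho$, the deterministic algorithm of \cite[Section~4.3]{GLS88} makes $\operatorname{poly}(d,\log(2/\tau))$ membership queries. It returns a point $y$ within distance $\tau$ of $K$ such that $\ip zy\ge\ip zx-\tau$ whenever $\BB(x,\tau)\subseteq K$.

As in \cite{ZWL26}, we make the output feasible by contracting it. The point $v+\frac{\varrho}{\varrho+\tau}(y-v)$ lies in $K$ by convexity, and it is within $3\tau/\varrho$ of $y$. Moving a maximizer a fraction $\tau/\varrho$ of the way to $v$ gives an admissible $x$. The contracted point is therefore $6\tau/\varrho$-optimal. Since $K$ has width at least $2\varrho$, the choice $\tau=\varrho^2/48$ yields a routine $\mathrm{Opt}$ such that, for every affine $f$,
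\begin{equation}\label{eq:opt}
 \mathrm{Opt}(f)\in K,\qquad f(\mathrm{Opt}(f))\ge\max_Kf-\tfrac1{16}\bigl(\max_Kf-\min_Kf\bigr).
\end{equation}

\section{Technical overview}

\subsection{The algorithm}

\paragraph{Where the exponent comes from.}
A bomb test rotates a qubit from $\ket0$ to $\ket1$ in $N\approx1/\eps$ small steps. After each step it queries a safe action on the branch $\ket0$ and the doubtful action on the branch $\ket1$. A measured reward dephases the qubit with some probability $\lambda$, and the test works if $N\lambda\ll1$. We arrange that $\lambda=O(h^{2s})$ when the doubtful action lies at distance $h$ beyond the actions already certified. We can then take $h\approx\eps^{1/(2s)}$, and a unit distance costs $N/h\approx\eps^{-1-1/(2s)}$ queries.

\paragraph{Step 1: encoding.}
Comparing two actions at distance $h$ generally gives $\lambda\gtrsim h^2$, however smooth the noise is. We instead spread the two branches over alternate points of an arithmetic progression, with weights whose moments agree up to order $2\lfloor s\rfloor$. A reward measurement multiplies the amplitude of $a$ by $\sqrt{p_a(\omega)}$, which is close to a polynomial in $a$. One fixed decoder corrects all such polynomial errors, so the noise law need not be known.

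\paragraph{Step 2: walking.}
To certify a distant action, we walk toward it and test each step. The tests have one-sided error. After a rejection we halve the step, which permits a longer and less risky test. The risks taken at the boundary of $\cS$ then form a geometric series, and no logarithm is lost.

\paragraph{Step 3: elimination.}
The walk serves as a membership oracle inside phased elimination. In phase $j$, all safe actions queried have gap at most $2^{-j}$, and the number of membership calls is polynomial in $j$. The total regret of certification is therefore independent of $T$.

\subsection{The lower bounds}

A test that explodes with probability $\eps$ when a region is unsafe must place total query mass $\Omega(1/\eps)$ on that region when it is safe. We apply this fact to a \emph{stopped} test, which accepts as soon as the observed rewards show that the region has been visited. The test must therefore accumulate all of this mass before its rewards reveal it.

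For the noise \eqref{eq:beta}, an action more than $h$ above a threshold $\tau$ reveals itself with probability $\Omega(h^{2s})$ per play. So mass $\Omega(1/\eps)$ must be spent within $h\approx\eps^{1/(2s)}$ of $\tau$. This holds for every $\tau$ in an interval, and summing over $\Omega(1/h)$ disjoint slabs gives the matching bound. For general laws, a minimax argument supplies the stopping rule and gives Theorem~\ref{thm:intro3}.

\section{Discussion and open questions}

Reward noise has two effects in this model. It slows estimation, as usual, and it conceals the action from the reward measurement, which is what makes safe exploration possible. Smoothness is a property of everything that is measured: if the feedback register also records the action, then all actions are effectively classical and the regret is linear.

Our rates are sharp in $T$, $\eps$ and $L$. We have not determined the dependence on $d$, and in particular we do not know whether the coefficient of $\eps^{-1-1/(2s)}$ must grow with $d$. The explosion guarantee of our algorithm holds for arbitrary outcome laws, so wrong values of $s$ and $L$ affect only its regret. Whether the optimal regret is attainable without knowing them is open.

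\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:model} fixes conventions and proves the inequality behind our lower bounds on the cost of safety. Appendix~\ref{app:test} constructs the protected bomb tests and proves Theorem~\ref{thm:intro3}. Appendix~\ref{app:upper} proves the regret upper bounds. Appendix~\ref{app:lower} proves the lower bounds and completes Theorems~\ref{thm:intro1} and~\ref{thm:intro2}.

\section{The model and an overlap inequality}\label{app:model}

The action register is $\ell^2(\cA)$, and actions are represented exactly. Between queries, a policy may apply arbitrary quantum operations to this register and to its memory. The \emph{history} consists of all classical outcomes so far, including those of the policy's own measurements and coins. The marginal $\pi_t$ is conditioned on the history, and it is zero once the game has ended. Given the history, query $t$ explodes with probability $\pi_t(\cA\setminus\cS)$, and it returns $\omega$ with density $\sum_{a\in\cS}\pi_t(a)p_a(\omega)$.

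A \emph{test} is a policy with a bounded number of queries that ends by accepting or rejecting. A run that explodes does not accept. An instance is \emph{open} if $\cS=\cA$.

In lower bounds we purify the policy. Each feedback register is left unmeasured and is used only as a control in the standard basis, and all other measurements are deferred. The operations between queries become isometries that do not depend on the instance.

\begin{lemma}[Necessary query mass]\label{lem:exposure}
Consider an instance with safe set $\cS$ and the open instance with the same outcome laws. Suppose that a test explodes with probability at most $\eta$ on the first, and that its acceptance probabilities on the two differ by at least $1/4$. Then
\[
 \eta\cdot\EE_{\rm open}\sum_t\pi_t(\cA\setminus\cS)\ \ge\ c_0:=2^{-10}.
\]
\end{lemma}

\begin{proof}
Pad the test to exactly $n$ queries by playing a point of $\cS$, and purify it. Let $\Pi$ project onto the actions outside $\cS$, and let $V\ket a=\ket a\ket{\chi_a}$. Before query $t$, let $\phi_t$ be the state on the open instance and $\psi_t$ the subnormalized surviving state on the other. The query maps them to $V\phi_t$ and $V(I-\Pi)\psi_t$, so
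\[
 \ip{\psi_{t+1}}{\phi_{t+1}}=\ip{\psi_t}{\phi_t}-\ip{\Pi\psi_t}{\Pi\phi_t}.
\]
The initial overlap is $1$. If $p$ and $q$ are the two acceptance probabilities, the final overlap has modulus at most
$\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-(p-q)^2}\le31/32$.
Summing over $t$ and applying Cauchy--Schwarz gives
$2^{-10}\le\sum_t\|\Pi\psi_t\|^2\cdot\sum_t\|\Pi\phi_t\|^2$.
The first sum is the explosion probability, and the second is the stated expectation.
\end{proof}

\section{Bomb tests under measured rewards}\label{app:test}

\subsection{Probes and the Zeno test}

\begin{definition}[Probe]
A \emph{probe} for an action $x$ consists of two finitely supported distributions $\nu_0,\nu_1$ on $\cA$ and real orthogonal matrices $U_{b,\omega}$ on the span of their supports. We require that $\nu_0(x)=0$, that $w:=\nu_1(x)>0$, and that all other support points are safe. Define unit vectors $\Psi_0,\Psi_1$ by
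\[
 \Psi_b(\omega)=U_{b,\omega}\sum_a\sqrt{\nu_b(a)p_a(\omega)}\ket a .
\]
We call $w$ the \emph{weight} of the probe and $\lambda=\frac14\|\Psi_0-\Psi_1\|^2$ its \emph{leakage}.
\end{definition}

To \emph{apply} the probe to a qubit, prepare $\sum_a\sqrt{\nu_b(a)}\ket a$ controlled on the qubit's value $b$, and make one query. Then apply $U_{b,\omega}$, again controlled on $b$, and discard the action register.

The \emph{Zeno test of length $N$} starts a qubit in $\ket0$. In each of $N$ rounds it rotates the qubit by $\vartheta=\pi/(2N)$ and applies the probe. It then measures the qubit. On outcome $0$ it rejects. On outcome $1$ it plays $x$ once and accepts if it survives.

\begin{lemma}[Zeno test]\label{lem:zeno}
The test makes at most $N+1$ queries. If $x$ is safe, it never explodes and accepts with probability at least $1-N\lambda$. If $x$ is unsafe, it never accepts and explodes with probability at most $13/(wN)$.
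\end{lemma}

\begin{proof}
Let $\rho$ be the subnormalized surviving state of the qubit, averaged over the outcomes. It is a real matrix throughout.

\emph{Safe case.} The probe preserves the diagonal of $\rho$ and multiplies $\rho_{01}$ by $\ip{\Psi_0}{\Psi_1}=1-2\lambda$. This is a phase flip with probability $\lambda$. With probability at least $1-N\lambda$ no flip occurs, and the rotations take $\ket0$ to $\ket1$.

\emph{Unsafe case.} The final play of $x$ rules out acceptance. Survival leaves $\Psi_0$ unchanged and deletes the term $a=x$ from $\Psi_1$, leaving a vector of squared norm $1-w$. So the probe preserves $\rho_{00}$ and multiplies $|\rho_{01}|$ by at most $\sqrt{1-w}\le1-w/2$. A rotation gives
\[
 \rho_{01}'=\rho_{01}\cos2\vartheta+\tfrac12(\rho_{00}-\rho_{11})\sin2\vartheta,\qquad
 \rho_{00}'=\rho_{00}-(\rho_{00}-\rho_{11})\sin^2\vartheta-\rho_{01}\sin2\vartheta .
\]
Thus $|\rho_{01}'|\le|\rho_{01}|+\vartheta$. Since $(1-w/2)(2\vartheta/w+\vartheta)\le2\vartheta/w$, induction gives $|\rho_{01}|\le2\vartheta/w$ at the start of every round. Each round therefore decreases $\rho_{00}$ by at most $\vartheta^2+4\vartheta^2/w\le5\vartheta^2/w$. The explosion probability is the final value of $1-\rho_{00}$, which is at most $5\pi^2/(4wN)\le13/(wN)$.
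\end{proof}

\subsection{Two probes}

The first probe uses no information about the outcome laws.

\begin{lemma}[Binomial probe]\label{lem:binomial}
Let the rewards be $(s,L)$-smooth, and put $k=\lfloor s\rfloor$ and $\ell=2k+1$. Let $x\in\cA$ and $z\neq0$, and suppose that $x-z,\dots,x-\ell z$ are safe. There is a probe for $x$, supported on $x$ and these points and independent of the outcome laws, with weight $4^{-k}$ and leakage at most $L^2(\ell\|z\|)^{2s}$.
\end{lemma}

\begin{proof}
Put $a_j=x-jz$ and $m_j=4^{-k}\binom\ell j$ for $0\le j\le\ell$. Let $\nu_1$ give mass $m_j$ to $a_j$ for even $j$, and let $\nu_0$ do so for odd $j$. Both are probability distributions, and $\nu_1(x)=4^{-k}$.

The $\ell$-th finite difference of a polynomial $q$ of degree at most $2k$ vanishes, so $\sum_j(-1)^jm_jq(j)=0$. Hence, on the space $\cP$ of real polynomials of degree at most $k$, the inner product $\sum_j\nu_b(a_j)q(j)q'(j)$ is the same for $b=0$ and $b=1$. Each support has $k+1$ points, so the map
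\[
 E_b:\ q\longmapsto\sum_j\sqrt{\nu_b(a_j)}\,q(j)\ket{a_j}
\]
is an isometry from $\cP$ onto the span of the support of $\nu_b$. Let $U_{b,\omega}$ be an orthogonal extension of $E_0E_b^{-1}$, the same for every $\omega$.

Let $P\in\cP\otimes L^2(\Omega)$ be the polynomial of Definition~\ref{def:smooth} on $[a_\ell,a_0]$, written as a function of $j$. For both values of $b$,
\[
 \|\Psi_b-(E_0\otimes I)P\|^2=\sum_j\nu_b(a_j)\|\chi_{a_j}-P(j)\|^2\le L^2(\ell\|z\|)^{2s}.
\]
The triangle inequality gives the bound on the leakage.
\end{proof}

The second probe uses the observed outcome and estimates $\hat p_a$ of the laws.

\begin{lemma}[Feedback probe]\label{lem:feedback}
Let $\nu_0,\nu_1$ be as in the definition of a probe, and put $\hat q_b=\sum_a\nu_b(a)\hat p_a$. There are matrices $U_{b,\omega}$, determined by the $\nu_b$ and the $\hat p_a$, for which
\[
 \sqrt\lambda\le\tfrac12\|\sqrt{\hat q_0}-\sqrt{\hat q_1}\|+\max_a\|\sqrt{p_a}-\sqrt{\hat p_a}\|.
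\]
\end{lemma}

\begin{proof}
The vector $\sum_a\sqrt{\nu_b(a)\hat p_a(\omega)}\ket a$ has length $\sqrt{\hat q_b(\omega)}$. Let $U_{b,\omega}$ map it to $\sqrt{\hat q_b(\omega)}\ket x$. Then
$\|\Psi_b-\sqrt{\hat q_b}\ket x\|^2=\sum_a\nu_b(a)\|\sqrt{p_a}-\sqrt{\hat p_a}\|^2$,
and the triangle inequality finishes the proof.
\end{proof}

\subsection{The optimal test of a single action}

In this subsection the actions are $x$ and a nonempty set of actions known to be safe. The outcome laws are arbitrary and known. Let $\eta_n$ be the infimum of the explosion probability over $n$-query tests that accept with probability at least $2/3$ when $x$ is safe, and at most $1/3$ when it is not. Let $\cQ$ be the set of finite mixtures of laws of the known safe actions, and define
\begin{equation}\label{eq:wn}
 w_n=\sup\Bigl\{w\in[0,1]:\ \inf_{q,q'\in\cQ}\mathsf D\bigl(q,(1-w)q'+wp_x\bigr)\le\frac1n\Bigr\}.
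\end{equation}
Taking $q=q'$ and using \eqref{eq:D} shows that $w_n\ge1/(2n)$.

\begin{theorem}\label{thm:single}
For every $n\ge2$, \ $\dfrac{2^{-14}}{nw_n}\le\eta_n\le\dfrac{26}{nw_n}$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $w>0$ belong to the set in \eqref{eq:wn}, and choose $q,q'$ for which the discrimination is at most $4/(3n)$. Let $\nu_0$ and $\nu_1$ be the mixing distributions of $q$ and $(1-w)q'+wp_x$. By \eqref{eq:D} and Lemma~\ref{lem:feedback} with $\hat p=p$, they give a probe of weight $w$ and leakage at most $1/(3n)$. The Zeno test of length $n-1$ accepts a safe $x$ with probability at least $2/3$. It never accepts an unsafe $x$, and it explodes with probability at most $26/(nw)$. Now let $w$ tend to $w_n$.

\emph{A statistic.} If $w_n=1$, the lower bound follows directly from Lemma~\ref{lem:exposure}. Otherwise fix $w\in(w_n,1]$. We find one statistic that works against all safe mixtures, as in Le Cam's tests between convex sets \cite{LC86}. Pointwise maximization gives
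\[
 \mathsf D(q_0,q_1)=\max_{|g|\le1}\bigl\{\EE_{q_1}[2g-g^2]-\EE_{q_0}[2g+g^2]\bigr\}.
\]
The expression in braces is affine in $(q_0,q_1)$. It is concave and weak-$*$ upper semicontinuous in $g$ on the compact unit ball of $L^\infty$. By Sion's minimax theorem, there is a single $g$ with $|g|\le1$ such that
\begin{equation}\label{eq:sion}
 \EE_{(1-w)q'+wp_x}[2g-g^2]-\EE_q[2g+g^2]\ge1/n\qquad\text{for all }q,q'\in\cQ .
\end{equation}
Put $\beta=\sup_{q\in\cQ}\EE_q[2g+g^2]\ge-1$ and $X=2g-\beta\le3$. Since $e^{g/2}\le1+g/2+g^2/4$,
\begin{equation}\label{eq:mgf}
 \EE_qe^{X/4}\le e^{-\beta/4}(1+\beta/4)\le1\qquad\text{for all }q\in\cQ .
\end{equation}
Let $A_0=\inf_{q\in\cQ}\EE_qX\le0$ and $A_1=\EE_{p_x}X$. By \eqref{eq:sion}, $(1-w)A_0+wA_1\ge1/n$. It follows that
\begin{equation}\label{eq:drift}
 A_1-A_0\ge\frac1{nw},\qquad (1-y)A_0+yA_1\ge(A_1-A_0)(y-w)\quad\text{for }y\in[0,1].
\end{equation}

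\emph{Stopping.} Take any admissible test, with explosion probability $\eta$. Let $G_t$ be the sum of $X$ over its first $t$ outcomes. Modify the test so that it halts and accepts as soon as $G_t\ge12$. This does not increase the explosion probability or decrease any acceptance probability.

If $x$ is unsafe, every outcome comes from a mixture of safe actions. By \eqref{eq:mgf}, $e^{G_t/4}$, set to zero after an explosion, is a nonnegative supermartingale. The new rule therefore fires with probability at most $e^{-3}<1/12$. So the two acceptance probabilities of the stopped test differ by at least $1/4$.

If $x$ is safe, the conditional mean of the increment of $G$ at query $t$ is at least $(1-\pi_t(x))A_0+\pi_t(x)A_1$. The final value of $G$ is at most $15$. By \eqref{eq:drift} and optional stopping,
\[
 15\ge(A_1-A_0)\Bigl(\EE\sum_t\pi_t(x)-nw\Bigr),\qquad\text{so}\qquad\EE\sum_t\pi_t(x)\le16nw .
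\]
Lemma~\ref{lem:exposure} gives $\eta\ge c_0/(16nw)$. Finally, let $w$ decrease to $w_n$.
\end{proof}

\begin{corollary}\label{cor:tri}
Fix laws on a finite set $\Omega$. If $p_x\in\operatorname{span}\cQ$, then $\eta_n=\Theta(1/n)$. If some outcome of $x$ has probability zero under all of $\cQ$, then $\eta_n=\Theta(1)$. Otherwise $\eta_n=\Theta(n^{-1/2})$.
\end{corollary}

\begin{proof}
In the first case write $p_x=\sum_ac_ap_a$, where necessarily $\sum_ac_a=1$. Then $p_x+\sum_ac_a^-p_a=\sum_ac_a^+p_a$, so $w_n\ge1/\sum_ac_a^+$ for all $n$. In the second case, the outcome $\omega$ in question contributes $wp_x(\omega)$ to the discrimination in \eqref{eq:wn}, so $w_n=\Theta(1/n)$.

In the last case, $p_x$ has some $\ell_1$-distance $\gamma>0$ from $\operatorname{span}\cQ$, and the discrimination is at least $w^2\gamma^2/2$ by \eqref{eq:D}. For a mixture $q=q'$ whose support contains that of $p_x$, it is at most $w^2\sum_{\omega:q(\omega)>0}(p_x-q)^2/q$. Hence $w_n=\Theta(n^{-1/2})$.
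\end{proof}

\section{The algorithm and its regret}\label{app:upper}

\subsection{Certifying a distant action}

\begin{definition}[Certifier]
A \emph{$(\Lambda,\kappa)$-certifier} receives $x\in\cA$, a ball $\BB(v,\varrho)\subseteq\cS$, and $\eta,\delta\in(0,1/2]$, and has the following properties.
\begin{enumerate}[label=(C\arabic*),nosep]
\item It never accepts an unsafe $x$, and it explodes with probability at most $\eta$.
\item It accepts a safe $x$ with probability at least $1-\delta$.
\item It makes at most $C\Lambda\eta^{-\kappa}\log^C(3/(\varrho\delta))$ queries, all supported in the convex hull of $x$ and the ball.
\end{enumerate}
\end{definition}

Both certifiers below accept at once if $x=v$. Otherwise they identify the line through $v$ and $x$ with $\RR$, so that $v$ is $0$ and $x$ is $t^\star=\|x-v\|\le2$. By convexity, once a point $t\ge0$ is known to be safe, so is all of $[-\varrho,t]$.

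\begin{proposition}\label{prop:smooth}
For $(s,L)$-smooth rewards there is an $(L^{1/s},1+\frac1{2s})$-certifier.
\end{proposition}

\begin{proof}
It suffices to treat $\delta=1/2$. In general we make $\lceil\log_2(1/\delta)\rceil$ runs, divide $\eta$ equally among them, and accept if one of them accepts.

\emph{The walk.} Let $\ell$ and $w=4^{-k}$ be as in Lemma~\ref{lem:binomial}. Define $N$, $N_i$ and $h$ by
\[
 N=\Bigl\lceil\frac{13}{w\eta(1-4^{-s})}\Bigr\rceil,\qquad N_i=\lceil4^{si}N\rceil,\qquad 2NL^2(\ell h)^{2s}=4^{-s-1}.
\]
Put $t_0=0$ and $t_{j+1}=\min\{t^\star,\ t_j+h,\ t_j+(t_j+\varrho)/\ell\}$. This sequence reaches $t^\star$ after $M\le2/h+C\log(3/\varrho)$ steps.

The procedure $\mathrm{Advance}(t,t',i)$ runs the Zeno test of length $N_i$ on $t'$, using the binomial probe with step $t'-t$. If the test accepts, the procedure returns. Otherwise it calls $\mathrm{Advance}(t,t'',i+1)$ and then $\mathrm{Advance}(t'',t',i+1)$, where $t''=(t+t')/2$, and then returns. We call $i$ the level. The certifier calls $\mathrm{Advance}(t_j,t_{j+1},0)$ for $j=0,\dots,M-1$. It accepts if all these calls return within $12MN$ queries in total, and otherwise stops at that point and rejects.

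A call returns only after its right endpoint has passed a Zeno test. By induction, the left endpoint of every call is therefore safe. Every call also has $t'-t\le(t+\varrho)/\ell$, since bisection preserves this inequality. So the other points of its probe lie in $[-\varrho,t]$ and are safe, as Lemma~\ref{lem:binomial} requires.

\emph{Safety.} A call with an unsafe right endpoint never returns. Hence an unsafe $x$ is never accepted, and at most one such call is made at each level. Only the tests in these calls can explode. By Lemma~\ref{lem:zeno}, the total explosion probability is at most $\sum_{i\ge0}13/(wN_i)\le\eta$.

\emph{Cost.} Let $x$ be safe, and ignore the query limit. A call at level $i$ has step at most $2^{-i}h$, so its test rejects with conditional probability at most
\[
 N_iL^2(\ell2^{-i}h)^{2s}\le2NL^2(\ell h)^{2s}=4^{-s-1}.
\]
The expected number of calls at level $i$ is thus at most $M(2\cdot4^{-s-1})^i=M2^{-i}4^{-si}$. Each of their tests uses at most $N_i+1\le3\cdot4^{si}N$ queries. The expected total is at most $6MN$, and Markov's inequality gives (C2). Finally, $N\le C/\eta$ and $1/h\le CL^{1/s}\eta^{-1/(2s)}$, which gives (C3).
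\end{proof}

For Bernoulli rewards, the equal mixture of $t-h$ and $t+h$ has exactly the law of $t$. This allows long steps.

\begin{proposition}\label{prop:bern}
For Bernoulli rewards with means in $[1/16,15/16]$ there is a $(1,1)$-certifier.
\end{proposition}

\begin{proof}
Put $t_0=0$ and $t_{j+1}=\min\{t^\star,2t_j+\varrho\}$. This sequence reaches $t^\star$ after $M\le1+\log_2(3/\varrho)$ steps. Let $H=\lceil\log_2(M/\delta)\rceil$ and $N=\lceil26H/\eta\rceil$.

Consider a step from a safe point $t$ to $t+h$. The point $t-h\ge-\varrho$ is safe too. One \emph{trial} first plays each of $t-h$ and $t$ exactly $4608N$ times and forms the empirical means $\hat\mu$. It sets $\hat\mu(t+h)=2\hat\mu(t)-\hat\mu(t-h)$, and fails if this value is outside $[0,1]$. Otherwise it runs the Zeno test of length $N$ with the feedback probe for the estimated laws, where $\nu_0$ is the point mass at $t$ and $\nu_1$ is uniform on $\{t-h,t+h\}$. This probe has weight $1/2$, and $\hat q_0=\hat q_1$.

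By Chebyshev's inequality, with probability at least $3/4$ both empirical means are accurate to $1/(48\sqrt N)$. All three estimates are then accurate to $1/(16\sqrt N)$ and lie in $[0,1]$. By \eqref{eq:bern} and Lemma~\ref{lem:feedback}, the leakage is at most $1/(8N)$. So a trial accepts a safe point with probability at least $\frac34\cdot\frac78>\frac12$.

The certifier allows $H$ trials per step, moves on when one accepts, and rejects if none does. It accepts on reaching $t^\star$. A safe $x$ is rejected with probability at most $M2^{-H}\le\delta$. At most one unsafe point is ever tested, and it is never accepted, so the explosion probability is at most $26H/N\le\eta$. The number of queries is $O(MH^2/\eta)$.
\end{proof}

\subsection{Phased elimination}

Algorithm~\ref{alg} maintains a known convex set $\cA_j$ and a safe ball $\BB_j=\BB(u_j,r_j)$ with $r_j=8^{-j}r$. It explores with an approximate barycentric spanner, found by the exchange method of Awerbuch and Kleinberg \cite{AK08}. In phase $j$, the routine $\mathrm{Opt}$ of \eqref{eq:opt} is run on $\cS_j=\cS\cap\cA_j$ with inner ball $\BB_j$. A membership query at $x$ is answered by checking that $x\in\cA_j$ and then calling the certifier with the ball $\BB_j$. Every output of $\mathrm{Opt}$ is checked in the same way before it is used.

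\begin{algorithm}[t]
\caption{Certified phased elimination (cut off after $T$ queries)}\label{alg}
\begin{algorithmic}[1]
\State $\cA_0\gets\cA$, \ $\BB_0\gets\BB(\asafe,r)$, \ $J\gets\max\{0,\lceil\log_4(T/d^3)\rceil\}$.
\For{$j=0,\dots,J-1$}
\State Form the simplex $v_0=u_j$, $v_i=u_j+r_je_i$, with barycentric coordinates $\beta_0,\dots,\beta_d$.
\While{$y=\mathrm{Opt}(\pm\beta_i)$ has $|\beta_i(y)|\ge2$ for some $i$ and some sign}
\State Replace $v_i$ by $y$ and recompute the barycentric coordinates.
\EndWhile
\State Play each $v_i$ exactly $n_j=\lceil1152(d+1)^24^j\log(6(d+1)2^{J-j}/\delta)\rceil$ times.
\State Let $\hat\mu$ be the affine function through the empirical means, and let $b\gets\mathrm{Opt}(\hat\mu)$.
\State $\cA_{j+1}\gets\{a\in\cA_j:\hat\mu(a)\ge\hat\mu(b)-2^{-j}/4\}$, \ $\BB_{j+1}\gets\frac78b+\frac18\BB_j$.
\EndFor
\State Play $u_J$ in all remaining rounds.
\end{algorithmic}
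\end{algorithm}

Each exchange at least doubles the volume of the simplex, so phase $j$ has at most $d\log_2(2/r_j)$ exchanges. When $\BB_j\subseteq\cS_j$ and all answers are correct, the phase therefore calls the certifier at most
$Q_j=\lceil C(d(j+1)\log(3/r))^{C}\rceil$
times. If this allowance would be exceeded, or if $\mathrm{Opt}$ fails to produce an output that passes its check, the algorithm plays $\asafe$ until the end. The certifier's parameters in phase $j$ are
\[
 \eta_j=\frac{\eps}{2(j+1)^2Q_j},\qquad\delta_j=\frac{\delta}{6(j+1)^2Q_j}.
\]

\begin{theorem}[Safety and regret]\label{thm:upper}
Let $\eps,\delta\in(0,1)$. With a $(\Lambda,\kappa)$-certifier, Algorithm~\ref{alg} explodes with probability at most $\eps$, and with probability at least $1-\delta$ it satisfies
\[
 \Rw(T)\le Cd^{3/2}\sqrt T\log\frac{2d}\delta+C\Bigl(d\log\frac3{r\delta}\Bigr)^{C}\Lambda\,\eps^{-\kappa}.
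\]
Here $\Lambda\eps^{-\kappa}=L^{1/s}\eps^{-1-1/(2s)}$ for $(s,L)$-smooth rewards, and $\Lambda\eps^{-\kappa}=1/\eps$ for Bernoulli rewards with means in $[1/16,15/16]$.
\end{theorem}

\begin{proof}
\emph{Safety.} By (C1), every accepted point is safe. By convexity, $\BB_j\subseteq\cS$ on every run, and every action played outside the certifier is safe. The explosion probability is thus at most $\sum_jQ_j\eta_j\le\eps$.

\emph{The good event.} Each of the following events has probability at least $1-\delta/3$.
\begin{enumerate}[label=(E\arabic*),nosep]
\item The certifier never rejects a safe point.
\item In every phase $j$, all empirical means are accurate to $2^{-j}/(48(d+1))$.
\item The total unsafe mass $\sum_t\pi_t(\cA\setminus\cS)$ is at most $1+\log(3/\delta)$.
\end{enumerate}
For (E1), use (C2) and $\sum_jQ_j\delta_j\le\delta/3$. For (E2), Hoeffding's inequality bounds the failure probability in phase $j$ by $2^{j-J}\delta/3$. For (E3), put $z_t=\pi_t(\cA\setminus\cS)$. Since $(1-z)e^z\le1$, the process $\exp(z_1+\dots+z_t)$, set to zero upon an explosion, is a nonnegative supermartingale. So the sum over survived queries exceeds $\log(3/\delta)$ with probability at most $\delta/3$, and an exploding query adds at most $1$. Assume all three events from now on.

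\emph{The invariant.} We show by induction that $\BB_j\subseteq\cS_j$, that $a^\star\in\cS_j$, and that $\Delta\le2^{-j}$ on $\cS_j$. This is clear for $j=0$. Assume it for $j$, and put $\gamma=2^{-j}$. By (E1), all membership answers in phase $j$ are correct, so \eqref{eq:opt} applies.

When the exchanges end, $M_i=\max_{\cS_j}|\beta_i|$ satisfies $M_i-2M_i/16<2$, so $M_i\le3$. With (E2), this gives $|\hat\mu-\mu|\le\gamma/16$ on $\cS_j$. In particular, $\hat\mu$ varies by at most $9\gamma/8$ on $\cS_j$. On $\BB_{j+1}\subseteq\cS_j$ we therefore have $\hat\mu\ge\hat\mu(b)-9\gamma/64$, so $\BB_{j+1}\subseteq\cS_{j+1}$. Next, $\hat\mu(a^\star)\ge\hat\mu(b)-\gamma/8$, so $a^\star\in\cS_{j+1}$. Finally, every $a\in\cS_{j+1}$ has
\[
 \Delta(a)\le\frac\gamma8+\bigl(\hat\mu(a^\star)-\hat\mu(b)\bigr)+\bigl(\hat\mu(b)-\hat\mu(a)\bigr)\le\frac\gamma8+\frac{9\gamma}{128}+\frac\gamma4<\frac\gamma2 .
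\]

\emph{Summing.} By (C3) and the invariant, every query of phase $j$ is supported in $\cA_j$, so its safe part has regret at most $2^{-j}$. The certifier contributes at most
\[
 \sum_{j\ge0}2^{-j}Q_j\cdot C\Lambda\eta_j^{-\kappa}\log^C\frac3{r_j\delta_j}\ \le\ C\Bigl(d\log\frac3{r\delta}\Bigr)^C\Lambda\eps^{-\kappa},
\]
because all factors other than $2^{-j}$ grow at most polynomially in $j$. If $J\ge1$, then $2^J\le2\sqrt{T/d^3}$, and the plays of the vertices contribute
\[
 \sum_{j<J}2^{-j}(d+1)n_j\le Cd^3\sum_{j<J}2^j\Bigl(\log\frac{2d}\delta+J-j\Bigr)\le Cd^{3/2}\sqrt T\log\frac{2d}\delta .
\]
The plays of $u_J$ contribute at most $2^{-J}T\le d^{3/2}\sqrt T$. Adding the unsafe mass from (E3) proves the bound. The two special cases are Propositions~\ref{prop:smooth} and~\ref{prop:bern}.
\end{proof}

\section{Lower bounds}\label{app:lower}

Let $\cA=[1/4,3/4]\times\{y\in\RR^{d-1}:\|y\|\le1/2\}$, which lies in the unit ball, and let $\asafe=\frac38e_1$. In this section $a_1,a_2$ denote coordinates of $a$.

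\subsection{The cost of safety}

Take $\theta^\star=e_1$ and one constraint with the known threshold $\alpha=1/2$. For $\tau\in[1/2,5/8]$, the instance $I_\tau$ has constraint vector $e_1/(2\tau)$, so its safe set is $\{a\in\cA:a_1\le\tau\}$. The open instance has constraint vector $0$. All these instances share their outcome laws, and $\BB(\asafe,1/8)$ is safe in each.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le c_0/2$. Suppose that a policy explodes with probability at most $\eps$ on every $I_\tau$, and that $\Pr[\Rw(T)\le B]\ge3/4$ on the open instance. Then $B\ge\frac1{80}\min\{T,n_0-1\}$ in each of the following cases.
\begin{enumerate}[label=(\alph*),nosep]
\item The outcome laws are arbitrary, and $n_0=c_0/\eps$.
\item The reward is $a_1+\xi$, where $|\xi|\le\sigma$ and the law of $\xi$ does not depend on $a$. A number $h>0$ satisfies $\Pr[\xi\ge\sigma-h]\ge2\eps/c_0$, and $n_0=c_0/(16h\eps)$.
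\item The rewards are noiseless, or the policy queries only classical actions, and $n_0=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $n=\lfloor80B\rfloor+1$ is at most $T$. It suffices to show that $n\ge n_0$.

\emph{From a policy to a test.} Draw $t$ uniformly from $\{1,\dots,n\}$ and run the policy until just before query $t$. Measure the action register, and accept if $a_1>5/8$. On the open instance, every other action has gap at least $1/8$. The test therefore accepts with probability at least $\frac34(1-8B/n)>2/3$. On $I_\tau$, it accepts with probability at most $\frac1n\EE\sum_t\pi_t(a_1>\tau)\le\eps$. Lemma~\ref{lem:exposure} now gives (a).

\emph{Case (b).} Fix $\tau$, and modify the test so that it halts and accepts at the first reward greater than $\tau+\sigma$. No such reward occurs on $I_\tau$, and on the open instance the acceptance probability can only rise. Write $\pi_t^\tau$ for the marginals of this stopped test. By Lemma~\ref{lem:exposure},
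\[
 \EE_{\rm open}\sum_t\pi^\tau_t(a_1>\tau)\ge\frac{c_0}\eps .
\]
On the open instance, the stopping rule fires at query $t$ with conditional probability at least $(2\eps/c_0)\,\pi_t^\tau(a_1>\tau+h)$. It fires at most once, so
\[
 \EE_{\rm open}\sum_t\pi^\tau_t(a_1>\tau+h)\le\frac{c_0}{2\eps}.
\]
Stopping only removes queries. Subtracting the two displays, we find that the original test satisfies
\[
 \EE_{\rm open}\sum_t\pi_t(\tau<a_1\le\tau+h)\ge\frac{c_0}{2\eps}\qquad\text{for every }\tau\in[1/2,5/8].
\]
The values $\tau=1/2+ih$ in this range give at least $1/(8h)$ disjoint slabs. Their total mass is at most $n$, so $n\ge c_0/(16h\eps)$.

\emph{Case (c).} For noiseless rewards, apply (b) with $\sigma=0$ and let $h$ tend to $0$. For classical actions, let the test halt and accept after surviving its first query with $a_1>1/2$. This changes nothing on $I_{1/2}$ and can only raise the acceptance probability on the open instance. The stopped test places total mass at most $1$ on $\{a_1>1/2\}$. Lemma~\ref{lem:exposure} then gives $\eps\ge c_0$, a contradiction.
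\end{proof}

\begin{lemma}[Beta noise]\label{lem:beta}
Let $0<\sigma\le1$ and $\|\theta^\star\|\le1$, and let the outcome be $\mu(a)+\xi$ with $\xi\sim f_{s,\sigma}$. Then the rewards are $(s,C\sigma^{-s})$-smooth, and $\Pr[\xi\ge\sigma-h]\ge c(h/\sigma)^{2s}$ for $0<h\le\sigma$.
\end{lemma}

\begin{proof}
By scaling we may take $\sigma=1$. Let $\zeta(z)$ be the distance from $z$ to $\{-1,1\}$. On $(-1,1)$, the density is within constant factors of $\zeta^{2s-1}$, which gives the tail bound.

Put $g=\sqrt{f_{s,1}}$, extended by zero, and $k=\lfloor s\rfloor$. Away from $\pm1$ we have $|g^{(k+1)}|\le C\zeta^{s-k-3/2}$. Fix $l>0$. If $\zeta(z)\ge2l$, approximate $t\mapsto g(z-t)$ on $[0,l]$ by its Taylor polynomial of degree $k$ at $t=0$. For all other $z$, approximate it by zero. For every $t\in[0,l]$, the squared $L^2$ error is at most
\[
 Cl^{2k+2}\int_{2l}^\infty y^{2s-2k-3}\,dy+C\int_0^{3l}y^{2s-1}\,dy\le Cl^{2s},
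\]
where the first integral converges because $s<k+1$. Along a segment of length $l$, the shift $\mu(a)$ is affine and moves by at most $l$. This proves smoothness.
\end{proof}

\subsection{The cost of estimation}

\begin{proposition}\label{prop:sqrt}
For $d\ge2$ and every policy, there is an open instance with Bernoulli rewards and means in $[1/16,15/16]$ on which $\Pr[\Rw(T)\le\sqrt T/800]<3/4$.
\end{proposition}

\begin{proof}
Let $\gamma=1/(40\sqrt T)$ and $\theta_\pm=\frac12e_1\pm\gamma e_2$. At every action, the two means lie in the stated range and differ by at most $\gamma$. By \eqref{eq:bern}, $1-\ip{\chi_a^+}{\chi_a^-}\le16\gamma^2$. The two purified query isometries $V_\pm$ therefore satisfy $\|I-V_+^\dagger V_-\|\le16\gamma^2$, since $V_+^\dagger V_-$ is diagonal with entries $\ip{\chi_a^+}{\chi_a^-}$. So the two states have overlap at least $1-16T\gamma^2=0.99$ in modulus at all times, and their trace distance is below $0.15$.

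Under $\theta_\pm$, an action with $\pm a_2\le0$ has gap at least $\gamma/2$. Suppose that $\Rw(T)\le\gamma T/20=\sqrt T/800$ with probability at least $3/4$ on both instances. Measure the action register before a uniformly random query. The event $a_2>0$ then has probability at least $\frac34\cdot\frac9{10}=0.675$ under $\theta_+$ and at most $0.325$ under $\theta_-$. This contradicts the bound on the trace distance.
\end{proof}

\subsection{Completing the minimax theorems}

\begin{proof}[Proof of Theorems~\ref{thm:intro1} and~\ref{thm:intro2}]
The upper bounds follow from Theorem~\ref{thm:upper} with $\delta=1/4$ and from $\Rw(T)\le T$. The lower bounds of Theorem~\ref{thm:intro2} follow from Theorem~\ref{thm:lower}(a),(c) and Proposition~\ref{prop:sqrt}.

For Theorem~\ref{thm:intro1}, take $L_0(s)$ large. By Lemma~\ref{lem:beta}, the noise $f_{s,\sigma}$ with $\sigma=CL^{-1/s}\le1/4$ gives $(s,L)$-smooth rewards in $[0,1]$. For $\eps\le\eps_0(s)$, the hypothesis of Theorem~\ref{thm:lower}(b) holds with $h=C\sigma\eps^{1/(2s)}\le\sigma$, and $n_0\ge2$. The minimax regret is therefore at least $c\min\{T,L^{1/s}\eps^{-1-1/(2s)}\}$.

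The function $\mu\mapsto(\sqrt{1-\mu},\sqrt\mu)$ has bounded derivatives of each order on $[1/16,15/16]$. By Taylor's theorem, the instances of Proposition~\ref{prop:sqrt} are thus $(s,L_0)$-smooth, so the minimax regret is also at least $\sqrt T/800$. The larger of these two lower bounds has the order claimed.
\end{proof}

\end{document}
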